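# An Interior-Point Algorithm for Arbitrarily Weighted Centers in Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a full-step interior-point algorithm for the weighted optimality system $x\circ s=w$ of second-order cone optimization. The weight $w$ may be any vector of the cone, including a boundary vector. Given a strictly feasible pair with duality gap $g$ and centrality ratio $\sigma$, and an accuracy $0<\varepsilon\le g$, the algorithm returns a strictly feasible pair with $\|x\circ s-w\|_F\le\varepsilon$ after
$$O\Big(\sqrt N\log\frac{2N\sigma(g+\mathbf e^{\mathrm T}w)}{\varepsilon}+\log\log 4\chi\Big)$$
Newton steps in exact arithmetic. Here $N$ is the number of cones and $\chi$ is the largest condition number of a block of the initial slack. The conditioning of $w$ does not enter this bound. For $w=0$ it has the known order. For general $w$ it is, to our knowledge, the first bound of this kind.

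**Keywords:** Second-order cone optimization, weighted center, weighted complementarity problem, interior-point method, iteration bound

## 1 Introduction

Let $K=L^1\times\cdots\times L^N\subset R^n$, where
$$L^i:=\{x\in R^{n_i}:\ x_1\ge\|x_{2:n_i}\|\},\qquad n_i\ge2 .$$
Second-order cone optimization (SOCO) concerns the pair of problems
$$(P)\ \ \min\{c^{\mathrm T}x: Ax=b,\ x\in K\},\qquad (D)\ \ \max\{b^{\mathrm T}y: A^{\mathrm T}y+s=c,\ s\in K\},$$
where $A\in R^{m\times n}$ has rank $m$. See [1] for the theory and its applications. For a weight $w\in K$ we study the system
$$Ax+Qy=b,\qquad A^{\mathrm T}y+s=c,\qquad x\circ s=w,\qquad x,s\in K. \tag{1}$$
Here $\circ$ is the Jordan product, and $Q$ is any matrix with $u^{\mathrm T}Qu\ge0$ for all $u$.

SOCO is the case $Q=0$. There $w=0$ gives the optimality conditions, and the weights $w=t\kappa$, $t>0$, give the weighted path associated with $\kappa\in\operatorname{int}K$. Allowing $Q\ne0$ costs nothing in the proofs, and it makes (1) a monotone weighted complementarity problem in the sense of Potra [13].

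For linear optimization, Jansen et al. [6] showed how to follow a general sequence of weights. Tang, Dong, Fang and Zhou [16] proposed a weighted-path-following method for SOCO. For a strictly feasible start with gap $g$, their Theorem 5.7 states the iteration bound
$$\Big\lceil\tfrac{5\sqrt2}{2}\,\sigma\sqrt N\log(g/\varepsilon)\Big\rceil , \tag{2}$$
where $\sigma$ is the ratio of the extreme eigenvalues of the Nesterov–Todd (NT) scaled starting point. They begin from (1), but impose their targets on the scaled vector $v$, and $v\circ v$ differs from $x\circ s$ in general.

Chua [4,5] obtained efficient target-following methods for a different notion of weighted center, defined by weighted barriers. His methods reach the central path from any strictly feasible pair, so a logarithmic dependence on $\sigma$ is already known for solving (P) and (D). Song and Zhang [15] recently constructed a barrier for spectrahedra whose parameter is nearly linear in $m$.

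Less is known about (1) itself. Existence and uniqueness are treated in [3,8,18]. The polynomial bounds that we know for the Newton direction of (1) keep the weight close to a multiple of the identity [9], and the recent local analysis of weighted paths in [7] has the same restriction. Two obstacles arise for other weights. The product $x\circ s$ is not invariant under scaling, and the map $s\mapsto x$ defined by $x\circ s=w$ is in general not a gradient.

We show that this map still satisfies a self-concordance inequality, with a constant independent of $w$ and of the dimension (Lemma 2.3). The resulting algorithm has the following properties.

(i) It solves (1) to accuracy $\varepsilon$ for every $w\in K$, from any strictly feasible start, using full steps. The bound is the one in the abstract.

(ii) It approximates the point with gap $\varepsilon$ on any prescribed weighted path, in a number of steps that is logarithmic both in $\sigma$ and in the condition number of the weight. The bound (2) is linear in $\sigma$.

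(iii) The factor $\sqrt N$ can be replaced by $\sqrt\nu$ whenever the gradient and Hessian of a $\nu$-self-concordant barrier for the dual region are available.

The advance lies in the class of weights. We do not lower the order $\sqrt N\log(N/\varepsilon)$ for $w=0$ with a centered start and the logarithmic barrier.

Several ideas are borrowed. The monotonicity of the map comes from the solvability results [14,17] for the direction of Alizadeh, Haeberly and Overton [2]. Our Newton analysis follows the theory of self-concordant monotone operators of Nesterov and Nemirovskii [11, Chapter 7]. The idea of moving to the central path first is from [4–6]. No result of [16] is used.

Section 2 contains the algebraic estimates. Section 3 defines the search directions, Section 4 states the algorithm, and Section 5 proves the iteration bounds.

We write $x\succeq_K s$ for $x-s\in K$, and $x^i$ for the $i$th block of $x$. A triple $(x,y,s)$ is *strictly feasible* if it satisfies the two linear equations in (1) and $x,s\in\operatorname{int}K$. Arithmetic is exact.

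## 2 Algebraic properties of the weighted equation

The following standard facts can be found in [1]. On one block,
$$x\circ s:=(x^{\mathrm T}s;\ x_1s_{2:n}+s_1x_{2:n}),$$
the identity is $\mathbf e=(1;0)$, and the eigenvalues of $x$ are $x_1\pm\|x_{2:n}\|$. These definitions extend blockwise to $R^n$.

Let $\mathbf{Tr}(x)=2\mathbf e^{\mathrm T}x$ be the sum of the $2N$ eigenvalues of $x$, and let $\|x\|_\infty$ be their largest modulus. Put
$$\langle x,s\rangle:=\mathbf{Tr}(x\circ s)=2x^{\mathrm T}s,\qquad \|x\|_F:=\langle x,x\rangle^{1/2}.$$

Define the symmetric matrices $L(x)$ and $P(x)$ by $L(x)s=x\circ s$ and $P(x)=2L(x)^2-L(x\circ x)$. On a block where $x$ has eigenvalues $\lambda_1,\lambda_2$, they have common eigenspaces, with respective eigenvalues
$$\lambda_1,\ \lambda_2,\ \tfrac12(\lambda_1+\lambda_2)\qquad\text{and}\qquad\lambda_1^2,\ \lambda_2^2,\ \lambda_1\lambda_2 . \tag{3}$$
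In particular, $\|x\circ s\|_F\le\|x\|_\infty\|s\|_F$.

For $s\in\operatorname{int}K$, the matrix $P(s)^{1/2}=P(s^{1/2})$ maps $K$ onto $K$, $s^{-1}$ to $\mathbf e$, and $\mathbf e$ to $s$. We set
$$|h|_s:=\|P(s)^{-1/2}h\|_\infty=\min\{t\ge0:\ ts\pm h\in K\},\qquad \chi(s):=\max_i\frac{\lambda_{\max}(s^i)}{\lambda_{\min}(s^i)} .$$

The next lemma is the classical Clifford representation. It is used only in proofs, so the size of its matrices is irrelevant.

**Lemma 2.1.** *There are an injective linear map $\rho$ from $R^n$ to real symmetric block-diagonal matrices, and a positively weighted sum $\operatorname{tr}$ of the block traces, with the following properties. The matrix $X=\rho(x)$ has the same set of eigenvalues as $x$, and for $S=\rho(s)$,*
$$\rho(x\circ s)=\tfrac12(XS+SX),\qquad \rho(P(x)s)=XSX,\qquad \operatorname{tr}(XS)=\langle x,s\rangle .$$

**Proof.** Consider a block of dimension $p+1$. For $1\le j\le p$ let
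$$\Gamma_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(p-j)} .$$
These matrices are symmetric and traceless, they anticommute, and $\Gamma_j^2=I$. Put $\rho(x)=x_1I+\sum_jx_{j+1}\Gamma_j$, and give the trace of this block the weight $2^{1-p}$. Direct multiplication gives the three identities. The claim on eigenvalues holds because $\sum_jx_{j+1}\Gamma_j$ is traceless and has square $\|x_{2:p+1}\|^2I$. ∎

Below, $S,X,H,Z$ denote the images of $s,x,h,z$. For complex block-diagonal matrices we put $\|B\|^2:=\operatorname{tr}(B^*B)$. Then
$$|\operatorname{tr}(B_1^*CB_2)|\le\|C\|_{\rm op}\|B_1\|\,\|B_2\| . \tag{4}$$

For $s\in\operatorname{int}K$, the equation $x\circ s=w$ has the unique solution
$$x_w(s):=L(s)^{-1}w .$$
It is given by the familiar integral formula for the Lyapunov equation.

**Lemma 2.2.** *Let $w\in K$ and $s\in\operatorname{int}K$. For real $\omega$ put $R=(S+\mathrm i\omega I)^{-1}$ and $Y=R\,\rho(w)^{1/2}$. Then*
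$$\rho(x_w(s))=\frac1\pi\int_{-\infty}^\infty YY^*\,d\omega . \tag{5}$$
*In particular, $x_w(s)\in K$.*

**Proof.** Work in an eigenbasis of $S$, with eigenvalues $s_a>0$. Since
$$\int_{-\infty}^\infty\frac{d\omega}{(s_a+\mathrm i\omega)(s_b-\mathrm i\omega)}=\frac{2\pi}{s_a+s_b},$$
the right side of (5) has entries $2\rho(w)_{ab}/(s_a+s_b)$. It is therefore the unique solution of $SX+XS=2\rho(w)$. It is clearly positive semidefinite. ∎

Differentiating $x\circ s=w$ gives $Dx_w(s)=-M$, where
$$M:=L(s)^{-1}L(x_w(s)).$$
This matrix need not be symmetric. We write $E(h):=\langle h,Mh\rangle$, which is linear in $w$. Part (iv) of the next lemma is the main estimate of the paper.

**Lemma 2.3.** *Let $w\in K$, $s\in\operatorname{int}K$ and $x=x_w(s)$. For all $h,h',h_1,h_2,h_3\in R^n$:*

(i) $E(h)\ge\lambda_{\min}(w)|h|_s^2$;

(ii) $|\langle h',Mh\rangle|\le|h'|_s\sqrt{2\,\mathbf{Tr}(w)E(h)}$. *Moreover, $E(h)\le2\,\mathbf{Tr}(w)|h|_s^2$ and $|\langle x,h\rangle|\le\mathbf{Tr}(w)|h|_s$;*

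(iii) $E(h)\ge\frac12\langle z,L(w)z\rangle$, *where $z=L(s)^{-1}h$;*

(iv) *with $E_j=E(h_j)$,*
$$|\langle h_3,D^2x_w(s)[h_1,h_2]\rangle|\le|h_1|_s\sqrt{E_2E_3}+|h_2|_s\sqrt{E_1E_3}+|h_3|_s\sqrt{E_1E_2}.$$

**Proof.** The integrand of (5) and its derivatives in $s$ are $O((1+\omega^2)^{-1})$, locally uniformly in $s$. We may therefore differentiate under the integral. From $DR[h]=-RHR$ and $DY[h]=-RHY$ we obtain
$$\langle h',Mh\rangle=\frac2\pi\operatorname{Re}\int\operatorname{tr}(Y^*H'RHY)\,d\omega . \tag{6}$$
Put
$$B_h:=S^{1/2}RHY,\qquad \widetilde H:=S^{-1/2}HS^{-1/2},$$
so that $\|\widetilde H\|_{\rm op}=|h|_s$. Since $\frac12(R+R^*)=R^*SR$, formula (6) gives
$$E(h)=\frac2\pi\int\|B_h\|^2\,d\omega\ \ge0 . \tag{7}$$

(i) Apply (7) to the weight $w-\lambda_{\min}(w)\mathbf e\in K$. By linearity, $E(h)$ is at least $\lambda_{\min}(w)$ times its value for the weight $\mathbf e$. As $x_{\mathbf e}(s)=s^{-1}$, that value is $\|P(s)^{-1/2}h\|_F^2\ge|h|_s^2$.

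(ii) The integrand of (6) equals $\operatorname{tr}((S^{1/2}Y)^*\widetilde H'B_h)$. By (5),
$$\frac2\pi\int\|S^{1/2}Y\|^2d\omega=2\operatorname{tr}(SX)=2\,\mathbf{Tr}(w).$$
The first inequality now follows from (4), (7) and the Cauchy–Schwarz inequality. The second is its case $h'=h$. The third holds because $x\in K$, $|h|_s\,s\pm h\in K$ and $\langle x,s\rangle=\mathbf{Tr}(w)$.

(iii) We have
$$E(h)=\langle z,x\circ(s\circ z)\rangle=\tfrac12\operatorname{tr}(Z^2\rho(w))+\tfrac12\operatorname{tr}(ZXZS).$$
The first trace equals $\langle z,L(w)z\rangle$. The second is nonnegative, since $ZXZ$ and $S$ are positive semidefinite.

(iv) Take $h'=h_3$ and $h=h_1$ in (6), and differentiate in the direction $h_2$. The factors $Y$, $R$ and $Y^*$ each contribute one term:
$$\langle h_3,D^2x_w(s)[h_1,h_2]\rangle=\frac2\pi\operatorname{Re}\int\operatorname{tr}\big(Y^*H_3RH_1RH_2Y+Y^*H_3RH_2RH_1Y+Y^*H_2R^*H_3RH_1Y\big)\,d\omega .$$
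The matrix $U=R^*R^{-1}$ is unitary and commutes with $S$, so $S^{1/2}R^*H_3Y=UB_{h_3}$. The three terms are therefore
$$(UB_{h_3})^*\widetilde H_1B_{h_2},\qquad (UB_{h_3})^*\widetilde H_2B_{h_1},\qquad B_{h_2}^*\widetilde H_3B_{h_1}.$$
Bound the trace of each by (4), integrate, and use the Cauchy–Schwarz inequality with (7). ∎

## 3 The search directions

We keep the dual equation and the equation $x\circ s=w$ exact, and apply Newton's method to the remaining equation. Let
$$s(y):=c-A^{\mathrm T}y,\qquad \Omega:=\{y: s(y)\in\operatorname{int}K\},\qquad |u|_y:=|A^{\mathrm T}u|_{s(y)} .$$
Thus $|u|_y\le1$ exactly when both points $y\pm u$ lie in the closure of $\Omega$.

Fix a $\nu$-self-concordant barrier $\Phi$ for $\Omega$, with $\nu\ge1$, and write $\|u\|_\Phi^2=u^{\mathrm T}\nabla^2\Phi(y)u$. We need the following standard properties [10, Sections 4.1–4.2]:
$$|D^3\Phi(y)[u_1,u_2,u_3]|\le2\prod_j\|u_j\|_\Phi,\qquad |\nabla\Phi(y)^{\mathrm T}u|\le\sqrt\nu\,\|u\|_\Phi, \tag{8}$$
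$$|u|_y\le\|u\|_\Phi\le3\nu|u|_y . \tag{9}$$
The first inequality in (9) says that the open Dikin ellipsoid lies in $\Omega$. For the second, Theorem 4.2.5 of [10] gives $\|u\|_\Phi\le\nu+2\sqrt\nu$ if $y+u$ is in the closure of $\Omega$ and $\nabla\Phi(y)^{\mathrm T}u\ge0$. When $|u|_y=1$, this applies to $u$ or to $-u$.

For $w\in K$ and $\mu\ge0$ define
$$F(y)=F_{w,\mu}(y):=2\big(Ax_w(s(y))+Qy-b\big)+\mu\nabla\Phi(y).$$
The zeros of $F_{w,0}$ give solutions of (1).

The default barrier is $\Phi(y)=-\sum_i\log\det s^i(y)$, where $\det$ is the product of the two eigenvalues. It has $\nu=2N$ and satisfies $F_{w,\mu}=F_{w+\mu\mathbf e,0}$. For this barrier, changing $\mu$ simply changes the weight.

With $s=s(y)$ and $x=x_w(s)$, the Newton equation $F'(y)\Delta y=-F(y)$ is equivalent to
$$\begin{aligned}A\Delta x+\big(Q+\tfrac\mu2\nabla^2\Phi(y)\big)\Delta y&=-\tfrac12F(y),\\ A^{\mathrm T}\Delta y+\Delta s&=0,\\ L(x)\Delta s+L(s)\Delta x&=0.\end{aligned} \tag{10}$$
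A *full step* replaces $y$ by $y_+=y+\Delta y$. We also write $s_+=s+\Delta s$ and $x_+=x+\Delta x$.

We use (10) in two cases, each with its own scale $\lambda>0$:
$$\lambda:=\mu\ \ \text{ if }\mu>0;\qquad\lambda:=\lambda_{\min}(w)\ \ \text{ if }\mu=0\text{ and }w\in\operatorname{int}K .$$
Define
$$q_y(u):=u^{\mathrm T}F'(y)u=E(A^{\mathrm T}u)+2u^{\mathrm T}Qu+\mu\|u\|_\Phi^2,\qquad \|u\|_y:=\sqrt{q_y(u)/\lambda}. \tag{11}$$

**Lemma 3.1.** *In both cases $|u|_y\le\|u\|_y$, system (10) has a unique solution, and*
$$|u_3^{\mathrm T}F''(y)[u_1,u_2]|\le3\lambda\|u_1\|_y\|u_2\|_y\|u_3\|_y . \tag{12}$$

**Proof.** The three terms of $q_y$ are nonnegative. So the first claim follows from (9) if $\mu>0$, and from Lemma 2.3(i) if $\mu=0$. Since $A^{\mathrm T}$ is injective, $q_y$ is positive definite, and $F'(y)$ is nonsingular.

For (12), normalize $\|u_j\|_y=1$ and put $\alpha_j=(E(A^{\mathrm T}u_j)/\lambda)^{1/2}\le1$. If $\mu=0$, each of the three terms in Lemma 2.3(iv) is at most $\lambda$.

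If $\mu>0$, put $\beta_j=\|u_j\|_\Phi$, so that $\alpha_j^2+\beta_j^2\le1$. By Lemma 2.3(iv), (8) and (9), the left side of (12) is at most
$$\lambda\big[\beta_1(\alpha_2\alpha_3+\beta_2\beta_3)+\beta_2(\alpha_1\alpha_3+\beta_1\beta_3)+\beta_3\alpha_1\alpha_2\big]\le3\lambda .\qquad∎$$

## 4 The interior-point algorithm

Our proximity measure is
$$\delta(y;w,\mu):=\max_{u\ne0}\frac{|u^{\mathrm T}F_{w,\mu}(y)|}{\sqrt{\lambda\,q_y(u)}} . \tag{13}$$

Let $(x^0,y^0,s^0)$ be strictly feasible, and let $W$ be its NT scaling matrix [12]. This is a symmetric positive definite automorphism of $K$ with $Wx^0=W^{-1}s^0=:\kappa^0$. Put
$$w^0:=\kappa^0\circ\kappa^0,\qquad g:=(x^0)^{\mathrm T}s^0,\qquad\sigma:=\frac{\lambda_{\max}(\kappa^0)}{\lambda_{\min}(\kappa^0)},\qquad\chi:=\chi(s^0).$$
Then
$$\mathbf{Tr}(w^0)=2g,\qquad\lambda_{\min}(w^0)\ge\frac{g}{N\sigma^2}. \tag{14}$$

The *scaled data* are obtained by replacing $A,c$ with $AW^{-1},W^{-1}c$. They have the same $\Omega$, $\Phi$ and $|\cdot|_y$ as the original data. For the scaled data $F_{w^0,0}(y^0)=0$, so the start is an exact weighted center. This holds even if $x^0\circ s^0\notin K$.

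The algorithm raises $\mu$ until the weight has little influence, exchanges the weight, and lowers $\mu$ again.

**Algorithm 4.1.**

**Step 1:** Given $(x^0,y^0,s^0)$, $w\in K$ and $\varepsilon>0$, set
$$\hat w:=w+\max\Big\{0,\frac{\varepsilon}{4N}-\lambda_{\min}(w)\Big\}\mathbf e,\qquad\tau:=\mathbf{Tr}(w^0)+\mathbf{Tr}(\hat w),\qquad\theta:=\frac1{20\sqrt\nu},$$
$$\mu_0:=\frac{\lambda_{\min}(w^0)}{10^4\nu^3},\qquad\mu_1:=50\tau,\qquad\mu_2:=\frac{\lambda_{\min}(\hat w)}{10^4\nu^3}.$$
Set $y:=y^0$ and $\mu:=\mu_0$.

**Step 2:** While $\mu<\mu_1$, set $\mu:=\min\{(1+\theta)\mu,\mu_1\}$ and take a full step for $(w^0,\mu)$ with the scaled data.

**Step 3:** Return to the original data and take a full step for $(\hat w,\mu_1)$.

**Step 4:** While $\mu>\mu_2$, set $\mu:=\max\{\mu/(1+\theta),\mu_2\}$ and take a full step for $(\hat w,\mu)$.

**Step 5:** Take a full step for $(\hat w,0)$. If $x_+\in\operatorname{int}K$ and $\|x_+\circ s_+-w\|_F\le\varepsilon$, return $(x_+,y_+,s_+)$. Otherwise repeat Step 5.

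An iteration is one full step. It solves one linear system of order $m$, in general nonsymmetric. If $\mu>0$, it also evaluates $\nabla\Phi$ and $\nabla^2\Phi$.

## 5 Analysis of the algorithm

### 5.1 Feasibility of the full step

**Lemma 5.1.** *Let $\delta:=\delta(y;w,\mu)<1$. Then $\|\Delta y\|_y\le\delta$ and*
$$(1+\delta)s\succeq_K s_+\succeq_K(1-\delta)s .$$
*In particular, $y_+\in\Omega$.*

**Proof.** By (11) and (13),
$$\lambda\|\Delta y\|_y^2=-\Delta y^{\mathrm T}F(y)\le\lambda\delta\|\Delta y\|_y .$$
Lemma 3.1 then gives $|\Delta s|_s\le\delta$. ∎

When $\mu=0$, the same step also produces a primal point.

**Lemma 5.2.** *Let $w\in\operatorname{int}K$ and $\delta:=\delta(y;w,0)<1$. Then $(x_+,y_+,s_+)$ satisfies the linear equations in (1), and*
$$x_+^{\mathrm T}s_+\le\mathbf e^{\mathrm T}w,\qquad\|x_+\circ s_+-w\|_F\le\delta^2\chi(s)\,\mathbf{Tr}(w).$$
*If $\delta\,\mathbf{Tr}(w)<\lambda_{\min}(w)$, then $x_+\in\operatorname{int}K$.*

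**Proof.** The linear equations follow from the first two equations of (10). The third gives
$$x_+\circ s_+=w+\Delta x\circ\Delta s,\qquad\Delta x=-M\Delta s .$$
Since $\langle\Delta x,\Delta s\rangle=-E(\Delta s)\le0$, the bound on the gap follows.

Lemma 5.1 gives $E(\Delta s)\le\lambda\delta^2$. Apply Lemma 2.3(ii) with $h=\Delta s$ and $h'=P(s)^{1/2}z$, where $\|z\|_F=1$, so that $|h'|_s\le1$. Maximizing over $z$ and using $2\lambda\le\mathbf{Tr}(w)$, we get
$$\|P(s)^{1/2}\Delta x\|_F\le\delta\sqrt{2\lambda\,\mathbf{Tr}(w)}\le\delta\,\mathbf{Tr}(w). \tag{15}$$
On each block, (3) and Lemma 5.1 give
$$\|\Delta x^i\|_F\le\frac{\|P(s^i)^{1/2}\Delta x^i\|_F}{\lambda_{\min}(s^i)},\qquad\|\Delta s^i\|_\infty\le\delta\lambda_{\max}(s^i).$$
Together with (15), these prove the bound on $\|\Delta x\circ\Delta s\|_F$.

Finally, $x-\lambda s^{-1}=x_{w-\lambda\mathbf e}(s)\in K$ by Lemma 2.2. Hence $P(s)^{1/2}x\succeq_K\lambda\mathbf e$. If $\delta\,\mathbf{Tr}(w)<\lambda$, then (15) shows that $P(s)^{1/2}x_+\in\operatorname{int}K$. ∎

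### 5.2 Quadratic convergence

**Lemma 5.3.** *If $\delta:=\delta(y;w,\mu)\le0.1$, then $\delta(y_+;w,\mu)\le3\delta^2$.*

**Proof.** We may assume $\Delta y\ne0$. Let $y_t=y+t\Delta y\in\Omega$ for $0\le t\le1$. By (12), for every $u$,
$$\Big|\frac d{dt}\|u\|_{y_t}^2\Big|\le3\|\Delta y\|_{y_t}\|u\|_{y_t}^2 . \tag{16}$$
For $u=\Delta y$, this says that the derivative of $\|\Delta y\|_{y_t}^{-1}$ has modulus at most $3/2$. Hence $\|\Delta y\|_{y_t}\le\delta/(1-\frac32t\delta)$. Substituting in (16) and integrating gives
$$(1-\tfrac32t\delta)\|u\|_y\le\|u\|_{y_t}\le(1-\tfrac32t\delta)^{-1}\|u\|_y .$$
Since $1-\frac32t\delta\ge0.85$, it follows that $\|\Delta y\|_{y_t}\le\delta/0.85$ and $\|u\|_{y_t}\le\|u\|_{y_+}/0.85^2$. Taylor's formula and (12) now yield
$$|u^{\mathrm T}F(y_+)|=\Big|\int_0^1(1-t)\,u^{\mathrm T}F''(y_t)[\Delta y,\Delta y]\,dt\Big|\le\frac{3\lambda\delta^2}{2\cdot0.85^4}\|u\|_{y_+}\le3\lambda\delta^2\|u\|_{y_+}.\qquad∎$$

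### 5.3 Iteration bound

A full step thus reduces a proximity of at most $0.1$ to at most $0.03$. The next lemma shows that each change of parameters uses no more than this margin.

**Lemma 5.4.** *Every full step of Algorithm 4.1 starts with proximity at most $0.1$.*

**Proof.** By (8), (9) and Lemma 2.3(i), for any current weight $w'\in\operatorname{int}K$,
$$|\nabla\Phi(y)^{\mathrm T}u|\le3\nu^{3/2}|u|_y\le3\nu^{3/2}\sqrt{q_y(u)/\lambda_{\min}(w')} . \tag{17}$$
At the start, $F_{w^0,\mu_0}(y^0)=\mu_0\nabla\Phi(y^0)$ for the scaled data. So the initial proximity is at most
$$3\nu^{3/2}\sqrt{\mu_0/\lambda_{\min}(w^0)}=0.03 .$$

By Lemma 5.3 and induction, it suffices to show that each change of parameters takes a proximity $\delta\le0.03$ to a proximity $\delta'\le0.1$. Let $q$ and $q'$ be the values of $q_y(u)$ before and after the change.

*Changing $\mu$ to $\mu'$ in Step 2 or Step 4.* We have $\mu q\le(1+\theta)^2\mu'q'$, $|\mu'-\mu|\le\theta\mu'$ and $q'\ge\mu'\|u\|_\Phi^2$. By (8),
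$$\delta'\le(1+\theta)\delta+\theta\sqrt\nu\le1.05\cdot0.03+0.05<0.1 .$$

*Exchanging the data and the weight in Step 3.* Only the term containing $x_w$ changes. Apply Lemma 2.3(ii) to the scaled data with weight $w^0$, and to the original data with weight $\hat w$. It shows that $u^{\mathrm T}F$ changes by at most $\tau|u|_y$, and that $q\le q'+2\tau|u|_y^2$. Since $|u|_y^2\le q'/\mu_1$ and $\mu_1=50\tau$,
$$\delta'\le\sqrt{1.04}\,\delta+0.02<0.1 .$$

*Changing $\mu_2$ to $0$ on entering Step 5.* Put $\hat\lambda=\lambda_{\min}(\hat w)$. By (9) and Lemma 2.3(i),
$$q=q'+\mu_2\|u\|_\Phi^2\le(1+9\nu^2\mu_2/\hat\lambda)\,q'\le2q' .$$
Using (17) with $\mu=0$, we obtain
$$\delta'\le\delta\sqrt{2\mu_2/\hat\lambda}+3\nu^{3/2}\mu_2/\hat\lambda<0.1 .\qquad∎$$

**Theorem 5.5.** *Let $(x^0,y^0,s^0)$ be strictly feasible, let $\Phi$ be a $\nu$-self-concordant barrier for $\Omega$, and let $w\in K$ and $\varepsilon>0$. Put*
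$$\lambda_*:=\min\Big\{\lambda_{\min}(\kappa^0)^2,\ \max\big\{\lambda_{\min}(w),\tfrac{\varepsilon}{4N}\big\}\Big\}.$$
*Then Algorithm 4.1 stops after*
$$O\Big(\sqrt\nu\,\log\frac{\nu\tau}{\lambda_*}+\log\log\Big(4+\frac{\chi\tau}{\varepsilon}\Big)\Big) \tag{18}$$
*iterations, where $\tau\le2g+2\mathbf e^{\mathrm T}w+\varepsilon/2$ and the implied constant is absolute. Its output is strictly feasible and satisfies $\|x\circ s-w\|_F\le\varepsilon$.*

**Proof.** By Lemmas 5.1 and 5.4, all steps are defined and all iterates lie in $\Omega$. Since $\log(1+\theta)\ge1/(21\sqrt\nu)$, the number $k_0$ of iterations in Steps 2–4 satisfies
$$k_0\le3+42\sqrt\nu\,\log\frac{5\cdot10^5\,\nu^3\tau}{\lambda_*}.$$

Number the executions of Step 5 by $j=0,1,\dots$, and let $\delta_j$ be the proximity before execution $j$. Lemmas 5.3 and 5.4 give
$$\delta_j\le\tfrac13(0.3)^{2^j}\le2^{-2^j}.$$
By Lemma 5.1, an iteration multiplies $\chi(s)$ by at most $11/9<2$. Hence $\chi(s)\le2^{k_0+j}\chi$ before execution $j$.

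Now suppose that
$$2^j>k_0+\log_2(\tau/\lambda_*)+\log_2(2+2\chi\tau/\varepsilon). \tag{19}$$
Then $\delta_j\mathbf{Tr}(\hat w)<\lambda_{\min}(\hat w)$. By Lemma 5.2, the new triple is strictly feasible and
$$\|x_+\circ s_+-\hat w\|_F\le2^{k_0+j-2^{j+1}}\chi\tau\le2^{k_0-2^j}\chi\tau\le\varepsilon/2 .$$
Also $\|\hat w-w\|_F\le\sqrt{2N}\,\varepsilon/(4N)\le\varepsilon/2$. So the algorithm stops no later than the first $j$ satisfying (19). Adding $j+1$ to $k_0$, and noting that $\tau/\lambda_*\ge2$, gives (18). ∎

**Corollary 5.6.** *Use the logarithmic barrier, and let $0<\varepsilon\le g$.*

(i) *For every $w\in K$, the number of iterations is*
$$O\Big(\sqrt N\log\frac{2N\sigma(g+\mathbf e^{\mathrm T}w)}{\varepsilon}+\log\log4\chi\Big).$$

(ii) *Let $\kappa\in\operatorname{int}K$, $\sigma_\kappa=\lambda_{\max}(\kappa)/\lambda_{\min}(\kappa)$, $w=\varepsilon\kappa/\mathbf e^{\mathrm T}\kappa$ and $0<\eta\le1$. A strictly feasible triple with $x^{\mathrm T}s\le\varepsilon$ and $\|x\circ s-w\|_F\le\eta\lambda_{\min}(w)$ is obtained in*
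$$O\Big(\sqrt N\log\frac{2N\sigma\sigma_\kappa\, g}{\varepsilon}+\log\log\frac{4\chi}\eta\Big)$$
*iterations.*

(iii) *If only strict feasibility and $x^{\mathrm T}s\le\varepsilon$ are required, then $O(\sqrt N\log(2N\sigma g/\varepsilon))$ iterations suffice.*

**Proof.** (i) We have $\tau\le3(g+\mathbf e^{\mathrm T}w)$, and (14) gives $\lambda_*\ge\varepsilon/(4N\sigma^2)$. Substitute these in (18), with $\nu=2N$.

(ii) Run the algorithm with accuracy $\eta\lambda_{\min}(w)$. Then $\hat w=w$, $\tau\le4g$ and $\lambda_{\min}(w)\ge\varepsilon/(N\sigma_\kappa)$. The iteration bound follows from (14) and (18), and the bound on the gap from Lemma 5.2.

(iii) Take $w=0$, and stop Step 5 as soon as $x_+\in\operatorname{int}K$. This happens at the latest when $2^j>\log_2(\tau/\lambda_*)$. By Lemma 5.2, the gap is then at most $\mathbf e^{\mathrm T}\hat w=\varepsilon/4$. ∎

Part (iii) recovers the order already attainable by Chua's approach. Parts (i) and (ii) also prescribe the whole vector $x\circ s$.

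**Remark 5.7.** Song and Zhang [15, Theorem 1.1] construct a self-concordant barrier with $\nu=O(m\log^2(2mn))$ for any nonempty set $\{y:\sum_jy_jA_j-C\succ0\}$ of matrix order $n$. They assume that the $A_j$ are linearly independent and have trivial common kernel.

Our region is $\Omega=\{y:L(s(y))\succ0\}$, and its coefficient matrices are independent because $A$ has rank $m$. On their common kernel the pencil is constant and positive definite, so a Schur complement removes that kernel. With their barrier, Theorem 5.5 gives
$$O\Big(\sqrt m\,\log(2n)\log\frac{2n\sigma(g+\mathbf e^{\mathrm T}w)}{\varepsilon}+\log\log4\chi\Big)$$
iterations for every $w\in K$ and $0<\varepsilon\le g$. This count treats an exact evaluation of the gradient and Hessian of that barrier as part of an iteration.

### 5.4 Following a prescribed sequence of weights

Algorithm 4.1 leaves the initial weighted path. The same estimates allow us to stay near it, or near any other path of weights. Successive weights need not share their spectral vectors.

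**Theorem 5.8.** *Let $w\in\operatorname{int}K$ and $\delta(y;w,0)\le0.03$. Suppose that*
$$\langle d,L(w)^{-1}d\rangle\le\frac{\lambda_{\min}(w)}{625}. \tag{20}$$
*Then $w+d\in\operatorname{int}K$, and one full step for $(w+d,0)$ gives $\delta(y_+;w+d,0)\le0.03$.*

**Proof.** Let $\lambda=\lambda_{\min}(w)$. By (3), $P(w)-\lambda L(w)$ is positive semidefinite. Hence (20) implies $\|P(w)^{-1/2}d\|_F\le0.04$, and so $w+d\succeq_K0.96\,w$.

The form $E$ is linear in the weight and nonnegative for weights in $K$. Therefore the new values of $q_y(u)$ and $\lambda$ are at least $0.96$ times the old ones.

Let $z=L(s)^{-1}A^{\mathrm T}u$. The change in $u^{\mathrm T}F$ is $\langle d,z\rangle$. By (20) and Lemma 2.3(iii),
$$|\langle d,z\rangle|\le\langle d,L(w)^{-1}d\rangle^{1/2}\langle z,L(w)z\rangle^{1/2}\le0.04\sqrt{2\lambda q_y(u)} .$$
Thus $\delta(y;w+d,0)\le(0.03+0.04\sqrt2)/0.96<0.1$, and Lemma 5.3 applies. ∎

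**Corollary 5.9.** *Let $0<\varepsilon\le g$ and $\gamma:=\|\kappa^0\|_F/\lambda_{\min}(\kappa^0)$. For the scaled data, the weighted path $x\circ s=tw^0$ can be followed from $t=1$ to $t\le\varepsilon/g$ in $\lceil25\gamma\log(g/\varepsilon)\rceil$ full steps, with proximity at most $0.03$ after each step. Another $O(\log\log4\gamma)$ steps give a strictly feasible triple with gap at most $\varepsilon$.*

**Proof.** The initial proximity is zero. For $w=tw^0$ we have
$$\langle w,L(w)^{-1}w\rangle=\mathbf{Tr}(w)=\gamma^2\lambda_{\min}(w).$$
So $d=-w/(25\gamma)$ satisfies (20), which proves the first claim. At the last weight, Lemma 5.3 brings the proximity below $\gamma^{-2}$ in $O(\log\log4\gamma)$ steps. Lemma 5.2 then applies. ∎

The factor $\gamma$ is at most $\sqrt{2N}\,\sigma$, so this path-following bound is never of larger order than (2). If only one eigenvalue of $\kappa^0$ exceeds the smallest, then $\gamma=\sqrt{\sigma^2+2N-1}$, and the product $\sigma\sqrt N$ becomes a sum. Bounds of this form were obtained for linear optimization in [6] and for weighted barriers in [4].

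## Conclusions

Given a strictly feasible pair, the system $x\circ s=w$ can be solved for any weight in the cone with the square-root iteration factor of the central path. The starting centrality and the size of the weight enter logarithmically, and the conditioning of the initial slack enters through an additive doubly logarithmic term. The result rests on the integral formula (7), which controls the second derivative of $s\mapsto L(s)^{-1}w$ by the symmetric part of its first derivative.

Two questions remain. Our iterates become primal feasible only in Step 5, and it would be useful to have a primal-dual symmetric method with the same bound that is feasible throughout. We also do not know whether large updates of the weight admit a polynomial analysis, since there is no barrier function whose decrease measures progress.
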